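# Optimal Embedding of Weighted Dynamic Networks when the Weight Distribution is Unknown

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The subject of this report is the central limit theorem for unfolded adjacency spectral embedding (UASE) of a weighted dynamic network, given by E. Nwobodo ([1], Theorem 6) following A. Jones and P. Rubin-Delanchy [2] and I. Gallagher et al. [3][4]. It says that an embedded point has a Gaussian error of order $n^{-1/2}$. Our aim is to replace the covariance of that error by the smallest one possible, without being told how the edge weights are distributed.

The answer has a sharp threshold. Suppose that the latent positions have a density in $\mathbb R^D$, that degrees are of order $n^\theta$, and that the unknown law of a weight depends on the positions of its endpoints with Hölder smoothness $\beta>1$.

- If $\beta>\theta D/2$, a polynomial-time correction of UASE attains the Cramér–Rao bound of an observer who knows the weight distributions and every other latent position. The gain over UASE can be arbitrarily large.
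- If $\beta\le\theta D/2$, the minimax error is that of optimally weighted least squares. A second version of the correction attains it.

We begin with the background (Section 1), give the method (Section 2) and compute its effect on a toy model (Section 3). The results are stated in Section 4 and proved in the appendix.

### 1.1 Why does the error covariance matter?

In [1], nodes represent covariates, and concept drift is read off from the movement of their embedded points. A movement is visible only when it exceeds the embedding error. UASE fits the expected weights and treats all of them as equally reliable. It therefore ignores whatever the spread and shape of the weights reveal about a node.

#### 1.1.1 Difficulties

- We do not assume a common noise distribution. Every pair of positions has its own law, from which at most one weight is observed per snapshot.
- A statistic such as the spread of a node's weights helps only if we know which position each of its values corresponds to. This calibration must be learned from other nodes, to an accuracy finer than the error in their own embedded positions.

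The second difficulty produces the threshold. Neighbouring nodes are about $n^{-1/D}$ apart, so interpolating between them has error $n^{-\beta/D}$. This has to be smaller than the relative embedding error $n^{-\theta/2}$.

### 1.2 Existing methods

The closest work is by F. Xie and Y. Xu [5], who use a one-step correction to make the spectral embedding of a Bernoulli random dot product graph efficient. F. Xie and D. Wu [6] treat general weights through estimating equations, with a weighting function supplied by the user. J. Li et al. [7] and, for multilayer networks, Z. Liu et al. [8] prove limit theorems under a specified likelihood. For i.i.d. additive noise, A. Perry et al. [9] show the benefit of transforming entries by the score function, and A. Montanari et al. [10] estimate that function from the data. M. Xu et al. [11] adapt to unknown weight densities when clustering a block model.

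We know of no earlier result giving the optimal error when the weight law is an unknown function of two continuous latent positions. The theorems below also bound what the entry-wise transformations proposed in [1][4] can achieve.

Several ideas are borrowed. One-step estimation with an estimated score is the approach of P. Bickel [12]. The weighted least squares bound is that of G. Chamberlain [13], and the regularised use of infinitely many moments is due to M. Carrasco and J.-P. Florens [14]. Y. Ritov and P. Bickel [15] showed in other models that information bounds can be unattainable without smoothness. Our expansion of UASE uses the series method of [16][17].

## 2. Framing the Problem

We observe hollow symmetric matrices $\mathbf A^{(1)},\dots,\mathbf A^{(T)}\in\mathbb R^{n\times n}$, with $T$ fixed. Let $\rho$ be the sparsity factor and put $N=n\rho$. There are two regimes.

- *Dense:* $\rho=1$ and $\theta=1$. We set $\chi(a)=1$.
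- *Sparse:* $N\asymp n^\theta$ with $0<\theta<1$. We set $\chi(a)=1\{a\ne0\}$.

We take $\rho$, $\theta$ and the dimensions $D$ and $d$ as given. Points are written as column vectors.

### 2.1 Unfolded Adjacency Spectral Embedding

Let $\hat{\mathbf U}\hat{\mathbf\Sigma}\hat{\mathbf V}^\top$ be the rank $d$ truncated singular value decomposition of $\mathbf A=[\mathbf A^{(1)}|\cdots|\mathbf A^{(T)}]$. UASE returns $\hat{\mathbf Y}=\hat{\mathbf V}\hat{\mathbf\Sigma}^{1/2}$, whose row for node $i$ at time $t$ is $\hat Y_i^{(t)}$.

### 2.2 Correcting the embedding

Let $\Phi(a,x)$, with values in a Hilbert space $\mathbb H$, be the feature map of the kernel
$$\langle\Phi(a,x),\Phi(a',x')\rangle=\kappa(a,a')\,e^{-\|x-x'\|^2}$$
on $\mathbb R\times\mathbb R^D$. The *full version* of the method uses $\kappa(a,a')=\chi(a)\chi(a')e^{-(a-a')^2}$. The *linear version* uses $\kappa(a,a')=1+aa'$ in the dense regime and $\kappa(a,a')=aa'$ in the sparse regime. Set
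$$\varepsilon=e^{-\sqrt{\log n}},\quad h=\varepsilon^{-2}\max(N^{-1/2},n^{-1/D}),\quad \lambda=\frac1{\log n},\quad m=\max(1,\lfloor\theta D/2\rfloor),$$
and $K(u)=(1-\|u\|)_+$. A star denotes an adjoint.

**Algorithm 1** (Corrected embedding of node $i$ at time $t$).

1. Embed $\mathbf A^{(t)}$ alone in dimension $D$, as in Section 2.1, and divide by $\rho^{1/2}$. Call these pilot points $\hat x_1,\dots,\hat x_n$.
2. Give each node the signature $\hat F_k=N^{-1}\sum_{j\ne k}\Phi(\mathbf A^{(t)}_{kj},\hat x_j)$.
3. Find the $\mathbb H$-valued polynomial $p$ of degree at most $m$ that minimises
$$\sum_{k\ne i}K\Big(\frac{\hat x_k-\hat x_i}{h}\Big)\|\hat F_k-p(\hat x_k)\|^2 .$$
Put $\hat M=p(\hat x_i)$, and let $\hat{\mathbf G}:\mathbb R^D\to\mathbb H$ be the derivative of $p$ at $\hat x_i$.
4. Put $\hat{\mathbf C}=N^{-1}\sum_{j\ne i}\Phi(\mathbf A^{(t)}_{ij},\hat x_j)^{\otimes2}$ and $\hat{\mathbf S}=(\hat{\mathbf C}+\lambda)^{-1}\hat{\mathbf G}$, and take the step
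$$\check x_i=\hat x_i+(\hat{\mathbf S}^*\hat{\mathbf G})^{-1}\hat{\mathbf S}^*(\hat F_i-\hat M).$$
If the step is undefined or longer than $\sqrt{\log n/N}$, put $\check x_i=\hat x_i$.
5. Put $\hat{\mathbf R}=\rho^{-1/2}\big(\sum_k\hat Y_k^{(t)}\hat x_k^\top\big)\big(\sum_k\hat x_k\hat x_k^\top\big)^{-1}$. Return the point $\check Y_i^{(t)}=\rho^{1/2}\hat{\mathbf R}\check x_i$ and the covariance estimate $\hat\Gamma=\hat{\mathbf R}(\hat{\mathbf S}^*\hat{\mathbf G})^{-1}\hat{\mathbf R}^\top$.

Step 3 is the calibration, and Step 5 returns every snapshot to the common frame of UASE. All computations take place in the span of at most $n^2$ feature vectors, so they need only polynomially many operations on a Gram matrix. The value of $\beta$ is not an input.

## 3. Toy Model

### 3.1 Setting up the model

Take $\rho=1$ and latent positions uniform on $[1,2]^D$. Let the weight between positions $x$ and $y$ be
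$$\mathcal N\big(x^\top y,\;c^2(x^\top y)^2\big).$$
Larger weights are noisier, so the spread of a node's weights says something about its position. The algorithm is told none of this.

### 3.2 Results

For $D=T=1$ and a node at $z$, the formulas of Section 4 give the following limiting variances for $\sqrt n$ times the error.

| Method | Variance | At $c=3$ |
|---|---|---|
| UASE | $\frac{279}{245}c^2z^2$ | $10.25z^2$ |
| Linear version | $c^2z^2$ | $9z^2$ |
| Full version | $c^2z^2/(1+2c^2)$ | $0.47z^2$ |

As $c$ grows, the variance of UASE diverges while that of the full version stays below $z^2/2$.

### 3.3 What's next?

The Fisher information of $\mathcal N(w,c^2w^2)$ about $w$ is $(1+2c^2)/(c^2w^2)$. The covariances of the two versions therefore differ by the factor $1+2c^2$ in every dimension. We will see that this factor can be gained throughout a $\beta$-smooth neighbourhood of the toy model exactly when $\beta>D/2$.

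## 4. Theory

### 4.1 Weighted dynamic latent position model

Let $\mathcal Z\subset\mathbb R^D$ be compact and convex with non-empty interior, and let $\Lambda$ be diagonal with entries $\pm1$. Given latent positions $Z_i^{(t)}\in\mathcal Z$, the weights are independent over $i<j$ and $t$, with
$$\mathbf A^{(t)}_{ij}\sim(1-\rho)\delta_0+\rho H(Z_i^{(t)},Z_j^{(t)}).$$
Here $H(x,y)$ has density $f(\cdot\mid x,y)$ with respect to a $\sigma$-finite measure $\mu$ on $\mathbb R$, so weights may be discrete, continuous or mixed. Let $v(x,y)$ be the variance of $H(x,y)$ in the dense regime, and its second moment in the sparse regime.

**Definition 1.** *For $\beta>1$ and $L\ge1$, the class $\mathcal C(\beta,L)$ consists of the families $H$ with the following properties.*

- *(Symmetry) $H(x,y)=H(y,x)$.*
- *(Low-rank expectation) The mean of $H(x,y)$ is $x^\top\Lambda y$.*
- *(Exponential tails) Its $k$th absolute moment is at most $(Lk)^{Lk}$, for all $k\ge1$.*
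- *(Smoothness) The map $(x,y)\mapsto\sqrt{f(\cdot\mid x,y)}$, from $\mathcal Z^2$ to $\mathbb L=L^2((1+a^2)\mu(da))$, has $C^\beta$ norm at most $L$.*
- *(Non-degeneracy) $v\ge1/L$. In the sparse regime, $H(x,y)$ also gives mass at least $1/L$ to zero.*

The $C^\beta$ norm bounds the derivatives up to order $\lceil\beta\rceil-1$, and the Hölder constant of exponent $\beta+1-\lceil\beta\rceil$ of the highest ones. The first three properties are those of [1], with a latent position identified with its image under the map $\phi_t$ used there. The mass at zero can always be arranged by doubling $\rho$ and rescaling the positions.

### 4.2 Regularity conditions

The trajectories $(Z_k^{(1)},\dots,Z_k^{(T)})$ of nodes $k\ge2$ are i.i.d. from a law $\mathcal F$ whose marginals $\mathcal F_1,\dots,\mathcal F_T$ have bounded densities. Nothing is assumed about how a trajectory evolves. Let $d$ be the dimension of the linear span of the support of $\mathcal F$.

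Node 1 is the node of interest, and its trajectory is deterministic. We call the trajectory *typical* if it lies in that span, as a draw from $\mathcal F$ almost surely does. Fix a time $t$ and an interior point $z\in\mathcal Z$ near which the density of $\mathcal F_t$ is bounded below. We drop the superscript $t$ when no confusion can arise.

An optimality statement must allow the truth to move a little with $n$.

**Definition 2.** *Fix $\beta>1$ and $H\in\mathcal C(\beta,L_0)$. A sequence $(H_n,z_n)$ is admissible if $z_n\to z$, the $H_n$ belong to a single class $\mathcal C(\beta,L)$, and $\sqrt{f_n}\to\sqrt f$ in $C^1(\mathcal Z^2;\mathbb L)$. Along such a sequence, the network of size $n$ is generated from $H_n$ with $Z_1^{(t)}=z_n$.*

The constant sequence corresponds to the setting of [1].

### 4.3 Three covariances

Let $s(a,y)=2\nabla_x\sqrt{f(a\mid x,y)}/\sqrt{f(a\mid x,y)}$, evaluated at $x=z$, be the score. With $\zeta\sim\mathcal F_t$, define
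$$\mathcal I=\mathbb E\int\chi(a)\,s(a,\zeta)s(a,\zeta)^\top H(z,\zeta)(da),\qquad \mathcal J=\mathbb E\,\frac{\Lambda\zeta\zeta^\top\Lambda}{v(z,\zeta)} .$$
The first is the Fisher information. The second is the information carried by the expected weights alone.

Let $\mathbf P=\mathbf U\mathbf\Sigma\mathbf V^\top$ be the unfolding of the matrices $\mathbf P^{(t)}_{ij}=\rho Z_i^{(t)\top}\Lambda Z_j^{(t)}$. When the trajectory of node 1 is typical, $\mathbf P$ has rank $d$ for large $n$, and the noise-free embedding is $\tilde{\mathbf Y}=\mathbf V\mathbf\Sigma^{1/2}=\mathbf P^\top\mathbf U\mathbf\Sigma^{-1/2}$. Thus
$$\tilde Y_k=\rho^{1/2}\mathbf RZ_k,\qquad \mathbf R=\frac1n\sum_j b_j(\Lambda Z_j)^\top,\qquad b_j=N\rho^{-1/2}\mathbf\Sigma^{-1/2}U_j ,$$
where $U_j$ is row $j$ of $\mathbf U$. Let $\mathbf W$ be the orthogonal polar factor of $\hat{\mathbf U}^\top\mathbf U$. It is the same for all nodes and times.

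**Proposition 3** (The error of UASE). *Let $\Gamma_n=n^{-1}\sum_jv(z,Z_j)b_jb_j^\top$. Along any admissible sequence with typical trajectories,*
$$\sqrt n\,\Gamma_n^{-1/2}(\mathbf W^\top\hat Y_1-\tilde Y_1)\Rightarrow\mathcal N(0,\mathbf I_d).$$
*Moreover, $\Gamma_n\succeq\mathbf R\mathcal J^{-1}\mathbf R^\top-o(1)\mathbf I_d$ almost surely, and $\mathcal J^{-1}\succeq\mathcal I^{-1}$.*

The first assertion is our baseline. It is Theorem 6 of [1], with the Bernoulli variance displayed there replaced by $v$, as general weights require.

### 4.4 Central Limit Theorem

To compare methods that use different coordinates, call $\hat z$ an *aligned estimator* if it is a function of $\mathbf A$ and of all latent positions except $Z_1^{(t)}$. The output of Algorithm 1 is aligned by least squares:
$$\check z=\bar{\mathbf Q}^{-1}\check x_1,\qquad\bar{\mathbf Q}=\Big(\sum_{k\ge2}\hat x_kZ_k^\top\Big)\Big(\sum_{k\ge2}Z_kZ_k^\top\Big)^{-1}.$$
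The true positions serve only to measure its error.

**Theorem 4.** *Use either the full version with $\beta>\theta D/2$ and $\Omega=\mathcal I^{-1}$, or the linear version with any $\beta>1$ and $\Omega=\mathcal J^{-1}$. Along every admissible sequence,*
$$e_n:=\sqrt N(\check z-z_n)\Rightarrow\mathcal N(0,\Omega).$$
*If the trajectory of node 1 is typical, then also*

*(i) $\sqrt n(\mathbf W^\top\check Y_1-\tilde Y_1)=\mathbf Re_n+o_P(1)$;*

*(ii) $\mathbf W^\top\hat\Gamma\mathbf W-\mathbf R\Omega\mathbf R^\top\to0$ in probability, where $\hat\Gamma$ is computed for node 1;*

*(iii) $\max_i\|\mathbf W^\top\check Y_i-\tilde Y_i\|=O_P(\sqrt{\log n/n})$.*

So the covariance $\Gamma_n$ falls to $\mathbf R\Omega\mathbf R^\top$, the new covariance can be estimated, and uniform consistency is kept.

To show that nothing more can be gained, let $\ell\ge0$ be a bounded, continuous, even loss function on $\mathbb R^D$ with convex sublevel sets. Hold fixed the positions of node 1 at times other than $t$, and define
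$$\operatorname{Risk}(\hat z)=\sup_{\text{admissible }(H_n,z_n)}\ \limsup_{n\to\infty}\ \mathbb E\,\ell\big(\sqrt N(\hat z-z_n)\big).$$

**Theorem 5** (Exact minimax error). *Suppose that the positions of node 1 at the other times differ from $z$. Then the infimum over all aligned estimators is*
$$\inf_{\hat z}\operatorname{Risk}(\hat z)=\begin{cases}\mathbb E\,\ell(\mathcal N(0,\mathcal I^{-1}))&\text{if }\beta>\theta D/2,\\[2pt] \mathbb E\,\ell(\mathcal N(0,\mathcal J^{-1}))&\text{if }1<\beta\le\theta D/2.\end{cases}$$
*It is attained by the full version of Algorithm 1 in the first case, and by the linear version in the second.*

The competitors may transform the weights in any way, and may even depend on the centre $(H,z)$ of the neighbourhood. Since any embedding can be aligned using the known positions, the bound does not depend on a choice of frame.

Finally, a node whose behaviour has not changed stays in place, up to a known error.

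**Corollary 6.** *Suppose that Theorem 4 applies at both $(z,t)$ and $(z',t')$, where $t\ne t'$, for fixed $H$ and a fixed typical trajectory. Suppose also that $z^\top\Lambda\zeta_t=z'^\top\Lambda\zeta_{t'}$ almost surely for $(\zeta_1,\dots,\zeta_T)\sim\mathcal F$. Writing primes for quantities at time $t'$,*
$$\sqrt n\,\mathbf W^\top(\check Y_1^{(t)}-\check Y_1^{(t')})=\mathbf Re_n-\mathbf R'e_n'+o_P(1),$$
*where $(e_n,e_n')$ converges to a pair of independent Gaussians with covariances $\Omega$ and $\Omega'$.*

Thus $\hat\Gamma+\hat\Gamma'$ estimates the covariance of the scaled displacement in the absence of drift. By Proposition 3, that covariance is asymptotically no larger than for UASE. One feature of UASE can be lost, since the optimal errors at the two times need not have the same distribution.

## 5. Conclusion

We have found the optimal form of the central limit theorem for weighted dynamic networks with an unknown smooth weight distribution. Above the threshold $\beta=\theta D/2$, ignorance of that distribution costs nothing asymptotically. At or below it, only the information in the expected weights can be guaranteed. The results cover every polynomial growth rate of the degrees.

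We have added smoothness, non-degeneracy and a latent density to the assumptions of [1]. Latent positions on a lower-dimensional manifold would be a natural next case. We have also kept the conditional independence of the weights, which sample covariances computed from one data set do not satisfy. Our tuning parameters were chosen for the proofs, and their finite-sample behaviour has not been tested.

## 6. Appendix

### 6.1 Important inequalities and notation

Constants $c,C$ do not depend on $n$. We write $X\prec a$, or $X=O_\prec(a)$, if $\|X\|=O_P(a\log^Cn)$ for some $C$. When $X$ carries a node index, the bound refers to the maximum over nodes. Note that $\varepsilon$ decays faster than any power of $\log n$ and more slowly than any power of $n$.

**Theorem 7** ([18], Theorem 4.1). *For independent centred $X_e$ in a separable Hilbert space and $q\ge2$,*
$$\Big\|\sum X_e\Big\|_{L^q}\le C\sqrt q\Big(\sum\mathbb E\|X_e\|^2\Big)^{1/2}+Cq\,\big\|\max_e\|X_e\|\big\|_{L^q}.$$

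We apply this with $q=2\lceil\log n\rceil$ and with $X_e$ a function of the weight $\mathbf A_e$. If $\sum\mathbb E\|X_e\|^2\le a^2$ and $\|X_e\|\le b(1+|\mathbf A_e|)$, the tail assumption gives
$$\Big\|\sum X_e\Big\|_{L^q}\le Ca\sqrt{\log n}+Cb\log^Cn.\tag{1}$$
Taking the maximum of $n$ such sums changes only the constant, because $n^{1/q}\le e$.

**Theorem 8** ([19], Theorem 4.63). *The reproducing kernel Hilbert space of a Gaussian kernel on $\mathbb R^k$ is dense in $L^2$ of every finite Borel measure.*

**Theorem 9** (Le Cam; see [20], Lemma 1). *Consider two product measures with marginal likelihood ratios $L_j$, whose marginal singular parts have total mass tending to zero. Under the reference measure, let $V_j$ be centred functions of the respective coordinates that satisfy Lindeberg's condition. If $\sum\mathbb EV_j^2\to\sigma^2$ and $\sum\mathbb E(2\sqrt{L_j}-2-V_j)^2\to0$, then $\sum\log L_j=\sum V_j-\sigma^2/2+o_P(1)$.*

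**Theorem 10** (Hájek–Le Cam; see [21], Theorem 3.11.5). *Suppose that under $\mathbb Q_{n,0}$, for every $u\in\mathbb R^D$,*
$$\log\frac{d\mathbb Q_{n,u}}{d\mathbb Q_{n,0}}=u^\top\Delta_n-\tfrac12u^\top\mathcal Ku+o_P(1),\qquad\Delta_n\Rightarrow\mathcal N(0,\mathcal K),$$
*with $\mathcal K$ invertible. Then any statistics $T_n$ satisfy $\sup_u\limsup_n\mathbb E_{\mathbb Q_{n,u}}\ell(T_n-u)\ge\mathbb E\,\ell(\mathcal N(0,\mathcal K^{-1}))$.*

In Sections 6.2 and 6.3 we condition on the trajectories. The conclusions hold for almost every sequence of trajectories, and so hold unconditionally by dominated convergence.

### 6.2 Asymptotic properties

Almost surely, the empirical law of the trajectories converges weakly to $\mathcal F$. Let $\mathbf Z\in\mathbb R^{n\times DT}$ have the trajectories as rows. Then $\mathbf P\mathbf P^\top=n\rho^2\mathbf Z\mathbf D_n\mathbf Z^\top$, where $\mathbf D_n$ is block diagonal with blocks $n^{-1}\sum_k\Lambda Z_k^{(t)}Z_k^{(t)\top}\Lambda$. These blocks have positive definite limits.

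For a typical trajectory, $\mathbf P$ therefore has $d$ non-zero singular values, all of order $N$. Its entries are $O(\rho)$, so the identities $\mathbf U=\mathbf P\mathbf V\mathbf\Sigma^{-1}$ and $\mathbf V=\mathbf P^\top\mathbf U\mathbf\Sigma^{-1}$ show that the rows of $\mathbf U$ and $\mathbf V$ are $O(n^{-1/2})$. In particular, the $b_j$ and $\mathbf R$ are bounded. Write $\mathbf E=\mathbf A-\mathbf P$.

**Proposition 11.** *For a typical trajectory,*
$$\rho^{-1/2}\mathbf W^\top\hat Y_k^{(t)}=\mathbf RZ_k^{(t)}+\frac1N\sum_{j\ne k}\mathbf E^{(t)}_{kj}b_j+O_\prec(N^{-1}).$$

*Proof.* We first count walks. Off the diagonal, the entries of $\mathbf E$ are centred and $\mathbb E|\mathbf E_e|^k\le\rho(Ck)^{Ck}$. On the diagonal they are deterministic and $O(\rho)$.

Consider a collection of walks with $q$ steps in total, with prescribed starting nodes and a prescribed snapshot for each step. Classify each step as a loop, the first use of a weight, or a repeat. There are at most $3^q$ classifications, and the three kinds of step have at most $1$, $n$ and $q$ choices respectively. The expected product of the entries of $\mathbf E$ along the walks vanishes if some weight is used exactly once. Otherwise there are $r\le q/2$ distinct weights, and the expectation is at most $\rho^r(Cq)^{Cq}$ in absolute value. Hence
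$$\sum_{\text{walks}}\Big|\mathbb E\prod\mathbf E\Big|\le(Cq)^{Cq}N^{q/2}.\tag{2}$$

Define $\mathbf M_0=\mathbf V$, $\mathbf M_1=\mathbf E^\top\mathbf U$ and $\mathbf M_{k+2}=\mathbf E^\top\mathbf E\mathbf M_k$. Each entry of $\mathbf M_k$ is a sum of at most $T^k$ entries of vectors $\mathbf E^{(t_1)}\cdots\mathbf E^{(t_k)}w$, with $w$ deterministic and $\|w\|_\infty\le Cn^{-1/2}$. Apply (2) to the moments of order $2\lceil\log n\rceil$ of these entries, and to $\operatorname{tr}(\mathbf E\mathbf E^\top)^{\lceil\log n\rceil}$. For each fixed $k$ this gives
$$\|\mathbf M_k\|_{2\to\infty}\prec n^{-1/2}N^{k/2},\qquad\|\mathbf E\|\prec N^{1/2},\tag{3}$$
where $\|\cdot\|_{2\to\infty}$ is the largest row norm. By Weyl's inequality, the diagonal entries of $\hat{\mathbf\Sigma}$ are of order $N$ with probability tending to one.

Now substitute the equations
$$\hat{\mathbf V}\hat{\mathbf\Sigma}=\mathbf V\mathbf\Sigma\mathbf U^\top\hat{\mathbf U}+\mathbf E^\top\hat{\mathbf U},\qquad\hat{\mathbf U}\hat{\mathbf\Sigma}=\mathbf U\mathbf\Sigma\mathbf V^\top\hat{\mathbf V}+\mathbf E\hat{\mathbf V}$$
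repeatedly into one another. We obtain the convergent series $\hat{\mathbf Y}\mathbf W=\sum_{k\ge0}\mathbf M_k\mathbf B_k$, where
$$\mathbf B_k=\begin{cases}\mathbf\Sigma\mathbf U^\top\hat{\mathbf U}\hat{\mathbf\Sigma}^{-k-1/2}\mathbf W&k\text{ even},\\ \mathbf\Sigma\mathbf V^\top\hat{\mathbf V}\hat{\mathbf\Sigma}^{-k-1/2}\mathbf W&k\text{ odd},\end{cases}\qquad\|\mathbf B_k\|\le CN^{1/2}(C/N)^k.$$
Let $k_0=\lceil2+1/\theta\rceil$. Use the first bound in (3) for $2\le k<k_0$, and $\|\mathbf M_k\|\le\|\mathbf E\|^k$ for $k\ge k_0$. The terms with $k\ge2$ then contribute $O_\prec((nN)^{-1/2})=O_\prec(\rho^{1/2}/N)$ to each row.

For the first two terms, put $\bar{\mathbf U}=\hat{\mathbf U}\mathbf W$ and $\mathbf O=\mathbf U^\top\bar{\mathbf U}$, which is symmetric and positive semidefinite. Since $(\mathbf I-\mathbf U\mathbf U^\top)\hat{\mathbf U}=(\mathbf I-\mathbf U\mathbf U^\top)\mathbf E\hat{\mathbf V}\hat{\mathbf\Sigma}^{-1}$, the principal angles between the two subspaces are $O_\prec(N^{-1/2})$. So $\bar{\mathbf U}-\mathbf U\prec N^{-1/2}$ and $\mathbf O-\mathbf I\prec N^{-1}$.

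The entries of $\mathbf U^\top\mathbf E\mathbf V$ have mean and variance $O(\rho)$, and hence $\mathbf V^\top\mathbf E^\top\bar{\mathbf U}\prec1$. From $\mathbf A^\top\bar{\mathbf U}=\mathbf V\mathbf\Sigma\mathbf O+\mathbf E^\top\bar{\mathbf U}$ we get
$$\Theta:=\mathbf W^\top\hat{\mathbf\Sigma}^2\mathbf W=\bar{\mathbf U}^\top\mathbf A\mathbf A^\top\bar{\mathbf U}=\mathbf\Sigma^2+O_\prec(N).$$
Matrix powers are Lipschitz on compact sets of positive definite matrices. Applying this to $\Theta/N^2$ gives
$$\begin{aligned}\mathbf B_0&=\mathbf\Sigma\mathbf O\Theta^{-1/4}=\mathbf\Sigma^{1/2}+O_\prec(N^{-1/2}),\\ \mathbf B_1&=\mathbf\Sigma(\mathbf\Sigma\mathbf O+\mathbf V^\top\mathbf E^\top\bar{\mathbf U})\Theta^{-5/4}=\mathbf\Sigma^{-1/2}+O_\prec(N^{-3/2}).\end{aligned}$$
So the rows of $\hat{\mathbf Y}\mathbf W-\tilde{\mathbf Y}-\mathbf E^\top\mathbf U\mathbf\Sigma^{-1/2}$ are $O_\prec(\rho^{1/2}/N)$. Divide by $\rho^{1/2}$ and drop the diagonal term, which is $O(1/n)$. □

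*Proof of Proposition 3.* By Proposition 11, $\sqrt n(\mathbf W^\top\hat Y_1-\tilde Y_1)=N^{-1/2}\sum_{j\ge2}\mathbf E_{1j}b_j+o_P(1)$. The sum has covariance $\Gamma_n+o(1)$, and its third absolute moments add up to $O(N^{-1/2})$. Also, $\Gamma_n$ is bounded below, because $n^{-1}\sum b_jb_j^\top=N\mathbf\Sigma^{-1}$. Lyapunov's theorem gives the limit.

Put $v_j=v(z,Z_j)$. The empirical second moment matrix of the vectors $(v_j^{1/2}b_j,\,v_j^{-1/2}\Lambda Z_j)$ has diagonal blocks $\Gamma_n$ and $\mathcal J+o(1)$, and off-diagonal block $\mathbf R$. Since $\mathcal F_t$ has a density, $\mathcal J\succ0$. Taking the Schur complement gives the first inequality.

For the second, define
$$s^{\rm lin}(a,y)=\frac{(a-z^\top\Lambda y)\Lambda y}{v(z,y)}\ \ \text{(dense)},\qquad s^{\rm lin}(a,y)=\frac{a\Lambda y}{v(z,y)}\ \ \text{(sparse)}.$$
Differentiating the total mass and the mean of $H$ gives $\int s\,dH=0$ and $\int a\,s\,dH=\Lambda y$. So for each $y$, $s^{\rm lin}$ is the projection of $s$ in $L^2(\chi\,dH)$ onto the span of $\{1,a\}$ in the dense regime, and of $\{a\}$ in the sparse regime. Its second moment matrix, averaged over $\mathcal F_t$, is $\mathcal J$. Hence $\mathcal I\succeq\mathcal J$. □

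### 6.3 Proof of Theorem 4

Apply Proposition 11 to the snapshot $\mathbf A^{(t)}$ alone, for which every position is typical. Rotating all the pilot points preserves the kernel inner products, rotates $\check x_i$ in the same way, and leaves $\check Y_i$, $\hat\Gamma$ and $\check z$ unchanged. We may therefore absorb the orthogonal matrix and assume that
$$\hat x_k=x_k+\eta_k+O_\prec(N^{-1}),\qquad x_k=\mathbf QZ_k,\qquad\eta_k=\frac1N\sum_{j\ne k}\mathbf E_{kj}b_j^0.\tag{4}$$
Here $\mathbf Q$ and the $b_j^0$ are deterministic and bounded. So is $\mathbf Q^{-1}$, because the eigenvalues of $n^{-1}\sum x_kx_k^\top$ are the non-zero singular values of $\mathbf P^{(t)}/N$. By (1),
$$\max_k\|\hat x_k-x_k\|=O_P(\sqrt{\log n/N}).\tag{5}$$

For $x\in\mathbf Q\mathcal Z$, define the calibration function
$$M(x)=\frac1n\sum_{j\ge2}\int\Phi(a,x_j)\,H_n(\mathbf Q^{-1}x,Z_j)(da).$$
The map $\Phi$ and its first two derivatives in $x$ have norm at most $C\chi(a)(1+|a|)$. Each integral is thus a bounded quadratic function of $\sqrt{f_n}\in\mathbb L$, and $M$ is bounded in $C^\beta$. In the linear version, $M$ is affine.

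In both cases of the theorem, then, $M$ is bounded in $C^\gamma$ for some $\gamma$ with $\max(1,\theta D/2)<\gamma\le m+1$. For large $n$,
$$h^\gamma+N^{-\min(\gamma,2)/2}\le\varepsilon N^{-1/2},\qquad N^{-1/2}\le\varepsilon^2h,\qquad nh^D\ge\varepsilon^{-2}.\tag{6}$$
The first of these is the only place where the threshold is used.

**Step 1: signatures.** Let $\xi_k=N^{-1}\sum_{j\ne k}\{\Phi(\mathbf A_{kj},x_j)-\mathbb E\Phi(\mathbf A_{kj},x_j)\}$, so that $\xi_k\prec N^{-1/2}$ by (1). We claim that
$$\hat F_k=M(x_k)+\xi_k+O_\prec(N^{-1}).\tag{7}$$
If the signatures were computed from the $x_j$, this would hold with error $O(1/n)$, since $\Phi(0,x)=0$ in the sparse regime.

Put $d_k=1+\sum_{j\ne k}\chi(\mathbf A_{kj})(1+|\mathbf A_{kj}|)^2$. Then $d_k\prec N$, by (1) applied to the $\chi(\mathbf A_{kj})$ and the bound $\max_e|\mathbf A_e|\prec1$. By Taylor's theorem and (4), using $\hat x_j$ in place of $x_j$ adds
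$$N^{-2}\sum_{j\ne k}\sum_{l\ne j}\mathbf E_{jl}\,\partial_x\Phi(\mathbf A_{kj},x_j)\,b_l^0+O_\prec(N^{-1}).$$
The terms with $l=k$ total at most $Cd_k/N^2$ in norm. Given row $k$, the other terms form a sum of independent centred variables indexed by the pairs $\{j,l\}$. After division by $d_k^{1/2}$, this sum satisfies (1) conditionally, with $a^2=CN^{-3}$ and $b=CN^{-2}$. It is therefore $O_\prec(N^{-1})$ uniformly in $k$, which proves (7).

**Step 2: regression weights.** Let $\pi(u)$ list the monomials of degree at most $m$. For $k\ge2$, put $u_k=(x_k-x_1)/h$ and
$$\Xi=\frac1{nh^D}\sum_{k\ge2}K(u_k)\pi(u_k)\pi(u_k)^\top,\qquad w_k=\frac{K(u_k)}{nh^D}\,\Xi^{-1}\pi(u_k).$$

For almost every sequence of trajectories and all large $n$, the set $\mathcal B=\{k\ge2:\|u_k\|\le2\}$ has at most $Cnh^D$ members, and $\Xi\succeq c\mathbf I$. To see this, put $\bar u_k=(Z_k-z_n)/h$. For fixed $r>0$, the matrix
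$$\frac1{nh^D}\sum_{k\ge2}1\{\|\bar u_k\|\le r\}\,\pi(\bar u_k)\pi(\bar u_k)^\top$$
has expectation bounded above and below, by the density assumptions. Since $nh^D/\log n\to\infty$, Bernstein's inequality and the Borel–Cantelli lemma show that it differs from its expectation by $o(1)$ almost surely. Now $u_k=\mathbf Q\bar u_k$ with $\mathbf Q^{\pm1}$ bounded. A large $r$ gives the first claim, and a small $r$ gives the second.

Define $\hat u_k$ and $\hat w_k$ in the same way from the pilot points. By (5) and (6), $\hat u_k-u_k\prec\varepsilon^2$. So with probability tending to one, both sets of weights vanish outside $\mathcal B$. The functions $K\pi$ and $K\pi\pi^\top$ are bounded and Lipschitz, which gives
$$\sum\|w_k\|\le C,\qquad\sum\|w_k\|^2\le C\varepsilon^2,\qquad\sum\|\hat w_k-w_k\|\prec\varepsilon^2.\tag{8}$$

**Step 3: calibration.** As $z$ is interior, $\hat x_1$ and the $\hat x_k$ with $k\in\mathcal B$ lie in $\mathbf Q\mathcal Z$ with probability tending to one. For these $k$, equations (4), (6) and (7) give
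$$\hat F_k=M(\hat x_k)+\upsilon_k+O_\prec(\varepsilon N^{-1/2}),\qquad\upsilon_k=\xi_k-\nabla M(x_k)\eta_k\prec N^{-1/2}.$$
Each $\upsilon_k$ is a sum over $j$ of centred functions of $\mathbf A_{kj}$, each with second moment at most $C\rho/N^2$. A weight occurs in at most two of the $\upsilon_k$, so
$$\mathbb E\Big\|\sum w_k\otimes\upsilon_k\Big\|^2\le\frac CN\sum\|w_k\|^2\le\frac{C\varepsilon^2}N.$$
With (8), this shows that $\sum\hat w_k\otimes\upsilon_k\prec\varepsilon N^{-1/2}$.

The coefficients of the fitted polynomial $u\mapsto p(\hat x_1+hu)$ are $\sum\hat w_k\otimes\hat F_k$. The fit reproduces polynomials of degree $m$ exactly. On the unit ball, $u\mapsto M(\hat x_1+hu)$ is within $Ch^\gamma$ of its Taylor polynomial of degree $m$. So the fitted and Taylor coefficients differ by $O_\prec(\varepsilon N^{-1/2})$. Reading off the constant and linear terms, and using (5) and (6),
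$$\hat M-M(\hat x_1)\prec\varepsilon N^{-1/2},\qquad\hat{\mathbf G}-\nabla M(x_1)\prec\varepsilon.\tag{9}$$
Combining (9) with (7) at $k=1$,
$$\hat F_1-\hat M=\xi_1-\hat{\mathbf G}(\hat x_1-x_1)+O_\prec(\varepsilon N^{-1/2}).\tag{10}$$

**Step 4: the score.** Let $g=s$ in the full version and $g=s^{\rm lin}$ in the linear version. Let $g_n$ be the corresponding function for $(H_n,z_n)$. Put $\phi_n(a,y)=\Phi(a,\mathbf Qy)$ and
$$\nu_n=\frac1n\sum_{j\ge2}\chi(a)H_n(z_n,Z_j)(da)\,\delta_{Z_j}(dy),\qquad\nu=\chi(a)H(z,y)(da)\,\mathcal F_t(dy).$$
Then $\int gg^\top d\nu=\Omega^{-1}$. Define
$$\mathbf G=\nabla M(x_1)\mathbf Q=\int\phi_ng_n^\top d\nu_n,\qquad\mathbf C=\int\phi_n^{\otimes2}d\nu_n,\qquad\mathbf S=(\mathbf C+\lambda)^{-1}\mathbf G.$$
The formula for $\mathbf G$ follows by differentiating $\sqrt{f_n}$. In the linear version it also uses the projection property of $s^{\rm lin}$. These are the normal equations of ridge regression, so every linear map $\mathbf S_0:\mathbb R^D\to\mathbb H$ satisfies
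$$\|\mathbf S^*\phi_n-g_n\|^2_{L^2(\nu_n)}\le\|\mathbf S_0^*\phi_n-g_n\|^2_{L^2(\nu_n)}+\lambda\|\mathbf S_0\|_{\rm HS}^2.\tag{11}$$

It suffices to work along subsequences on which $\mathbf Q$ converges, necessarily to an invertible matrix. Let $\phi$ be the resulting limit of $\phi_n$. Given $\delta>0$, Theorem 8 supplies a fixed $\mathbf S_0$ with $\|\mathbf S_0^*\phi-g\|_{L^2(\nu)}<\delta$. In the linear version, we apply that theorem in $L^2(\mathcal F_t)$ to the coefficients of $1$ and $a$ in $s^{\rm lin}$.

At interior points, $\nabla_x\sqrt f$ vanishes almost everywhere on $\{f=0\}$, so $s\sqrt f=2\nabla_x\sqrt f$. Admissibility thus gives $\sqrt{f_n(\cdot\mid z_n,y)}\to\sqrt{f(\cdot\mid z,y)}$ in $\mathbb L$, and $g_n\sqrt{f_n}\to g\sqrt f$ in $L^2(\mu)$. Both convergences are uniform in $y$, and both limits are continuous in $y$. Weak convergence of the empirical law of the $Z_j$ now yields
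$$\int g_ng_n^\top d\nu_n\to\Omega^{-1},\qquad\lim_n\|\mathbf S_0^*\phi_n-g_n\|_{L^2(\nu_n)}<\delta.\tag{12}$$
Since $\lambda\to0$ and $\delta$ is arbitrary, (11) shows that
$$\|\mathbf S^*\phi_n-g_n\|_{L^2(\nu_n)}\to0,\qquad\mathbf S^*\mathbf G\to\Omega^{-1}.\tag{13}$$

For a function $\psi$, let $\mathbb G_n\psi$ be the centred version of $N^{-1/2}\sum_{j\ge2}\chi(\mathbf A_{1j})\psi(\mathbf A_{1j},Z_j)$. Then $\mathbb E\|\mathbb G_n\psi\|^2\le\|\psi\|^2_{L^2(\nu_n)}$, and so $\sqrt N\mathbf S^*\xi_1=\mathbb G_ng_n+o_P(1)$ by (13).

The covariance of $\mathbb G_ng_n$ tends to $\Omega^{-1}$. Indeed, centring has no effect in the dense regime and changes the covariance by $O(\rho)$ in the sparse regime. By (12), $g_n$ is eventually within any prescribed $L^2(\nu_n)$ distance of functions with bounded fourth moments. Hence $\|g_n\|^2$ is uniformly integrable and Lindeberg's condition holds. Therefore
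$$\sqrt N\,\mathbf S^*\xi_1\Rightarrow\mathcal N(0,\Omega^{-1}).\tag{14}$$

**Step 5: the correction.** Replacing $\hat x_j$ by $x_j$ changes $\hat{\mathbf C}$ by at most $Cd_1N^{-1}\max_j\|\hat x_j-x_j\|$. The resulting operator has mean $\mathbf C$ and Hilbert–Schmidt variance $O(1/N)$. So $\hat{\mathbf C}-\mathbf C\prec N^{-1/2}$.

As $\lambda^{-1}=\log n$, the resolvent identity and (9) give $\mathbf S\prec1$ and $\hat{\mathbf S}\mathbf Q-\mathbf S\prec\varepsilon$. By (13),
$$\mathbf Q^\top\hat{\mathbf S}^*\hat{\mathbf G}\mathbf Q\to\Omega^{-1}\quad\text{in probability}.\tag{15}$$
Substitute (10) into Step 4 of the algorithm. The pilot error cancels exactly, and (14) and (15) give
$$\sqrt N\,\mathbf Q^{-1}(\check x_1-x_1)=\Omega\sqrt N\,\mathbf S^*\xi_1+o_P(1)\Rightarrow\mathcal N(0,\Omega).\tag{16}$$
Since $\eta_1=O_P(N^{-1/2})$, the step has length $O_P(N^{-1/2})$. It is therefore accepted with probability tending to one.

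**Step 6: changing frame.** For bounded deterministic $y_k$, the matrix $n^{-1}\sum_k\eta_ky_k^\top$ is centred with variance $O(1/(nN))$. So (4) gives $\bar{\mathbf Q}-\mathbf Q\prec N^{-1}$, and $e_n$ differs from the left side of (16) by $o_P(1)$. This proves the first assertion.

For a typical trajectory, Proposition 11 and (4) express $\rho^{-1/2}\mathbf W^\top\hat Y_k-\mathbf R\mathbf Q^{-1}\hat x_k$ as a sum of the same form as $\eta_k$, plus $O_\prec(N^{-1})$. Multiply by $\hat x_k^\top$ and average over $k$. Replacing this last factor by $x_k^\top$ costs $O_\prec(N^{-1})$, and the same variance bound then shows that
$$\mathbf W^\top\hat{\mathbf R}-\mathbf R\mathbf Q^{-1}\prec N^{-1}.$$
Now (i) follows from (16), (ii) from (15), and (iii) from (5) and the limit on the step length. □

### 6.4 Proof of Theorem 5

The upper bounds follow from Theorem 4, because $\ell$ is bounded and continuous. Both lower bounds use the following experiment.

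**Lemma 12.** *Let $f_\vartheta(a\mid y)$, for $\vartheta\in\mathbb R^D$ near zero, be densities with $f_0=f(\cdot\mid z,\cdot)$ and*
$$\sqrt{f_\vartheta}=\sqrt{f_0}\,(1+\tfrac12\vartheta^\top g)+o(\|\vartheta\|)\quad\text{in }L^2(\mu\otimes\mathcal F_t).$$
*Let $\mathbb Q_{n,u}$ be the law of the data available to an aligned estimator when row 1 of snapshot $t$ is generated from $f_{u/\sqrt N}$ and all other weights from $H$, with the usual sparsity factor. If $\mathcal K=\int gg^\top d\nu$ is invertible, then $\mathbb Q_{n,u}$ satisfies the hypothesis of Theorem 10.*

*Proof.* The likelihood ratio is a product of terms $L_j$, which are functions of the i.i.d. pairs $(\mathbf A_{1j},Z_j)$. Let $V_j$ be the centred version of $N^{-1/2}\chi(\mathbf A_{1j})u^\top g(\mathbf A_{1j},Z_j)$. The centring constant is zero in the dense regime. In the sparse regime it is $O(\rho N^{-1/2})$, so its squares sum to $O(\rho)$. Thus $\sum\mathbb EV_j^2\to u^\top\mathcal Ku$, and Lindeberg's condition holds because $g\in L^2(\nu)$.

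Outcomes with $\chi=1$ contribute $n\rho\cdot o(1/N)=o(1)$ to the singular mass. Apart from the centring, they contribute the same amount to $\sum\mathbb E(2\sqrt{L_j}-2-V_j)^2$. In the sparse regime, the conditional probability of a zero is at least $1-\rho$, and it changes by $O(\rho N^{-1/2})$ in $L^2(\mathcal F_t)$. So the zeros contribute $O(n\rho^2/N)=O(\rho)$. Theorem 9 and the central limit theorem complete the proof. □

*The bound $\mathcal I^{-1}$.* The sequences $(H,z+u/\sqrt N)$ are admissible. They generate the experiment of Lemma 12 with $f_\vartheta=f(\cdot\mid z+\vartheta,\cdot)$ and $g=s$. Theorem 10, with $T_n=\sqrt N(\hat z-z)$, gives $\operatorname{Risk}(\hat z)\ge\mathbb E\,\ell(\mathcal N(0,\mathcal I^{-1}))$.

*The bound $\mathcal J^{-1}$.* Let $1<\beta\le\theta D/2$. We will move node 1 and alter $H$ in a small ball around it, so that its weights change as little as the constraint on their means allows.

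First we construct a tilt that changes the mean. Let $a_\tau$ be $a$ clipped to $[-\tau,\tau]$. With integrals taken under $H(x,y)$, put
$$q_0=a_\tau-\int a_\tau\,dH\ \ \text{(dense)},\qquad q_0=a_\tau-\frac{1\{a=0\}}{H(\{0\})}\int a_\tau\,dH\ \ \text{(sparse)}.$$
By the tail assumption, $\int a\,q_0\,dH$ and $\int\chi q_0^2\,dH$ both tend to $v(x,y)$ uniformly as $\tau\to\infty$. Fix $\tau$ large and set $q(a;x,y)=q_0/\int a\,q_0\,dH$. Then
$$\int q\,dH=0,\qquad\int a\,q\,dH=1.\tag{17}$$
Each integral defining $q$ is a bounded quadratic form in $\sqrt f\in\mathbb L$, and the denominators are bounded below. So $(x,y)\mapsto q(\cdot\,;x,y)$ is symmetric, and is a $C^\beta$ map into $L^\infty(\mu)$.

Next we deform the latent space. Let $\omega$ be smooth, equal to one on the ball of radius $1/2$, and zero outside the unit ball. Fix $u\in\mathbb R^D$ and $\delta>0$, and put
$$r=\delta N^{-1/(2\beta)},\qquad z_n=z+\frac u{\sqrt N},\qquad\psi(x)=x-\frac u{\sqrt N}\,\omega\Big(\frac{x-z}r\Big).$$
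The $C^\beta$ norm of $\psi-\mathrm{id}$ is $O(N^{-1/2}r^{-\beta})=O(\delta^{-\beta})$. Because $\beta>1$, we have $N^{-1/2}/r\to0$. Hence $\psi\to\mathrm{id}$ in $C^1$, and for large $n$ we have $\psi(\mathcal Z)\subset\mathcal Z$ and $\psi(z_n)=z$. Define
$$f_n(a\mid x,y)=f(a\mid\psi x,\psi y)\,\big\{1+\alpha_n(x,y)\,q(a;\psi x,\psi y)\big\},$$
where $\alpha_n(x,y)=x^\top\Lambda y-(\psi x)^\top\Lambda(\psi y)$.

We check that $(H_n,z_n)$ is admissible, ignoring finitely many $n$. The function $\alpha_n$ is bounded in $C^\beta$ and tends to zero in $C^1$, so the braces eventually lie in $[1/2,2]$. By (17), $f_n$ is a symmetric family of probability densities with mean $x^\top\Lambda y$. The bounds on the braces preserve the tail and non-degeneracy conditions, with a larger $L$. For $\beta>1$, bounds in $C^\beta$ are preserved by composition, by products, and by square roots of functions bounded away from zero. Hence $\sqrt{f_n}$ is bounded in $C^\beta$ and converges to $\sqrt f$ in $C^1$.

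Let $\mathcal E$ be the event that no latent position other than $Z_1^{(t)}$, at any time, lies within $r$ of $z$. The other positions of node 1 are eventually outside this ball, so
$$\mathbb P(\mathcal E^c)\le Cnr^D\le C\delta^Dn^{1-\theta D/(2\beta)}\le C\delta^D,$$
with $C$ independent of $u$ and $\delta$. On $\mathcal E$, the map $\psi$ fixes all those positions. Every weight outside row 1 of snapshot $t$ is then generated from $H$, while that row is generated from the densities
$$f(a\mid z,y)\,\big\{1+N^{-1/2}(u^\top\Lambda y)\,q(a;z,y)\big\},\qquad y=Z_j.$$

The law of the data is therefore within $C\delta^D$ in total variation of $\mathbb Q_{n,u}$ in Lemma 12, with $g=q(a;z,y)\Lambda y$ and
$$\mathcal K=\mathcal J_\tau:=\mathbb E\Big[\Lambda\zeta\zeta^\top\Lambda\int\chi\,q(a;z,\zeta)^2\,H(z,\zeta)(da)\Big].$$
Theorem 10 gives
$$\operatorname{Risk}(\hat z)\ge\mathbb E\,\ell(\mathcal N(0,\mathcal J_\tau^{-1}))-C\delta^D\sup\ell.$$
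Let $\delta\to0$ and then $\tau\to\infty$. Since $\int\chi q^2dH\to1/v$ uniformly, $\mathcal J_\tau\to\mathcal J$, and the bound follows. □

### 6.5 Proof of Corollary 6

The assumed relation is linear in $(\zeta_1,\dots,\zeta_T)$, so it holds on the span of the support of $\mathcal F$. The two columns of $\mathbf P$ belonging to node 1 at times $t$ and $t'$ therefore coincide, and so do their noise-free embeddings. Subtracting the two instances of Theorem 4(i) gives the expansion.

Given the trajectories, $e_n$ and $e_n'$ depend on different snapshots and are independent. Section 6.3 proves the convergence of each conditionally on the trajectories, which gives the joint limit. □
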